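# Beating 1 − 1/e in Combinatorial Multivariant Bandits: Goods Distribution and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2024) introduced probabilistic maximum coverage for goods distribution (PMC-GD). A learner selects $k$ sources from $U$, and each passes one indivisible good to a random target in $V$. They used indivisibility to estimate the sources faster, but kept the benchmark $1-1/e$ of classical coverage. We show that indivisibility also changes the benchmark. We give a polynomial-time learner that earns $4/5$ of the optimum up to regret $\tilde O(\sqrt{k|U|T})$, where the earlier guarantee was $1-1/e$ with regret $\tilde O(\sqrt{k|U||V|T})$. More generally, $1-1/e$ can be beaten by an absolute constant for every weighted matroid rank reward of independent categorical arms, under every matroid constraint. Both ratios appear to be new even when the distributions are known. Without indivisibility or independence, beating $1-1/e$ is NP-hard.

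## 1 Introduction

In a combinatorial multi-armed bandit (CMAB), a learner repeatedly selects a set of arms and observes their outcomes. The best set is often NP-hard to find, so the learner is compared with a fraction $\alpha$ of the optimum (Chen et al., 2013). For coverage rewards the standard fraction is $1-1/e$, which is optimal for maximum coverage unless P = NP (Feige, 1998).

Liu et al. (2024) extended CMAB to arms with vector outcomes, in a framework called CMAB-MT. Besides episodic reinforcement learning, they applied it to a new coverage problem, PMC-GD. Here a source reaches only one target per round, so its outcome is a one-hot vector. This gives a smaller confidence region. Combined with a greedy oracle, it yields $(1-1/e)$-approximate regret $\tilde O(\sqrt{k|U||V|T})$.

The hardness of maximum coverage, however, comes from sources that cover many targets at once, and PMC-GD forbids such sources. Is $1-1/e$ still the right benchmark? A better ratio would improve the guaranteed reward by an amount linear in $T$. A better analysis of greedy cannot provide one, because greedy has worst-case ratio exactly $1-1/e$ on PMC-GD (Theorem 4).

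**Our Contributions.** We first give a learning algorithm that uses any offline approximation algorithm as a black box. It keeps the approximation ratio and has regret $\tilde O(\sqrt{k|U|T})$, with no dependence on $|V|$ (Theorem 1).

We then give a $4/5$-approximation for PMC-GD (Theorem 2). It simulates one delivery from each source, and makes sources that collide in the simulation compete with one another during rounding. Indivisibility ensures that each source enters only one such competition.

Furthermore, we beat $1-1/e$ when the delivered goods are valued by an arbitrary weighted matroid rank function and the actions form an arbitrary matroid (Theorem 3). The proof rests on a dichotomy. Either a concave relaxation already beats $1-1/e$, or contracting a small random set reveals a matching problem that does. Finally, we show that the hypotheses are needed and that PMC-GD has no approximation scheme unless P = NP (Theorem 4). Related work is discussed in Appendix A.

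## 2 Combinatorial Bandits with Indivisible Goods

**Notations.** We write $a_+=\max\{a,0\}$, $Y+v=Y\cup\{v\}$, $Y-v=Y\setminus\{v\}$ and $f(v\mid Y)=f(Y+v)-f(Y)$. The indicator vector of $Y$ is $\mathbf 1_Y$.

### 2.1 Framework Setup

**Problem Instance.** There is a set $U$ of $m$ sources and a finite set $V$ of targets with weights $w_v\in[0,1]$. Source $u$ has an outcome $X_u\in V$ with $\Pr[X_u=v]=p_{uv}$, and different sources are independent. A failed delivery is represented by a target of weight zero.

The actions $\Pi$ are the independent sets of a matroid on $U$ of rank $k\ge1$. We assume that every source belongs to some action. A second matroid $\mathcal M$ on $V$ defines the reward:
$$f(Y)=\max\Big\{\sum_{v\in J}w_v: J\subseteq Y\text{ independent in }\mathcal M\Big\},\qquad r(\pi;p)=\mathbb E f(X_\pi),$$
where $X_\pi=\{X_u:u\in\pi\}$. Both matroids are given by independence oracles. We call this problem *matroid goods distribution* (MGD). It is a CMAB-MT instance with one-hot arms of dimension $|V|$.

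PMC-GD, with target weights allowed, is the case in which $\Pi=\{\pi:|\pi|\le k\}$ and $\mathcal M$ is free, meaning that every set is independent. Then
$$r(\pi;p)=\sum_{v}w_v\Big(1-\prod_{u\in\pi}(1-p_{uv})\Big).$$

**Learning Process.** The learner knows everything except $p$. In round $t$ it selects $\pi_t\in\Pi$, observes a fresh outcome of each selected source, and earns the value of these outcomes under $f$.

**Learning Objective.** Let $\pi^*$ be an optimal action and $\mathrm{OPT}=r(\pi^*;p)$. The $\alpha$-approximate regret is
$$\mathrm{Reg}_\alpha(T)=\alpha T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^T r(\pi_t;p).$$
An *$\alpha$-oracle* is a randomized algorithm that takes a fully specified instance and returns an action with expected reward at least $\alpha$ times that instance's optimum.

### 2.2 Key Quantities

Let $\rho$ and $\mathrm{cl}$ be the rank function and closure operator of $\mathcal M$. For a level $\tau\in[0,1)$, put $Y_\tau=\{v\in Y:w_v>\tau\}$. The matroid greedy algorithm gives
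$$f(Y)=\int_0^1\rho(Y_\tau)\,d\tau,\qquad f(v\mid Y)=\int_0^{w_v}\mathbb I\{v\notin\mathrm{cl}(Y_\tau)\}\,d\tau. \tag{1}$$

Let $P$ be the convex hull of $\{\mathbf 1_\pi:\pi\in\Pi\}$. A point $x\in P$ places load $\lambda(x)_v=\sum_u x_up_{uv}$ on target $v$. For $\lambda\ge0$, let $R_\lambda$ contain each $v$ independently with probability $1-e^{-\lambda_v}$. The *Poisson extension* of $f$ is $g(\lambda)=\mathbb E f(R_\lambda)$.

## 3 Optimism with Fictitious Targets

Our learner pretends that each source has already made $\gamma$ deliveries to a private target. The resulting optimistic model is again an instance of the same problem, so an ordinary offline oracle can solve it.

> **Algorithm 1: Optimism with fictitious targets**
>
> 1. Set $\gamma=\lceil\sqrt{kT/m}\,\rceil$. For each source $u$, add a target $\star_u$ of weight $1$ that can be added to any independent set.
> 2. In round $t$, let $N_{t-1,u}$ count the earlier plays of $u$, and let $N_{t-1,u}(v)$ count those with outcome $v$. Set
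> $$\tilde p_{t,uv}=\frac{N_{t-1,u}(v)+\gamma\,\mathbb I\{v=\star_u\}}{N_{t-1,u}+\gamma}.$$
> 3. Play the action returned by the oracle on $\tilde p_t$.

**Theorem 1.** *For PMC-GD or MGD, Algorithm 1 with an $\alpha$-oracle for that problem satisfies*
$$\mathrm{Reg}_\alpha(T)\le 10\sqrt{kmT}\,\ln(1+mT).$$

**Remark 1 (Tightness).** PMC-GD contains the problem of selecting the best $k$ of $m$ independent Bernoulli arms. That problem has regret $\Omega(\sqrt{kmT})$ when $m/k\ge8$ is an integer and $T$ is large (Lattimore et al., 2018). So for $\alpha=1$ the bound is optimal up to its logarithm. We claim no lower bound for $\alpha<1$. The proof of Theorem 1 is in Appendix B.

## 4 Application to PMC-GD

### 4.1 A Relaxation That Rewards Predictable Sources

The load on a target does not determine how well it is covered. One sure source and a thousand unlikely sources can have the same load. We therefore track a second quantity, which measures the strongest source serving the target. Define
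$$\omega_1(\Lambda)=0.12+0.6\Lambda,\qquad \omega_2(\Lambda)=0.27+0.4\Lambda,\qquad \omega_3(\Lambda)=0.497+0.22\Lambda,$$
$$\Phi(\Lambda,\beta)=\min\Big\{1,\ \Lambda,\ \min_\ell\omega_\ell(\Lambda)+\beta/3\Big\}.$$

**Lemma 1.** *If $a_1,\dots,a_n\in[0,1]$ have sum $\Lambda$ and maximum $q$, then $1-\prod_i(1-a_i)\le\Phi(\Lambda,q^2)$.*

Consider the linear program
$$\begin{aligned}\max\ &\sum_v w_v\Phi(\Lambda_v,\beta_v),\qquad \Lambda_v=\sum_u x_up_{uv},\quad \beta_v=\sum_u z_{uv}p_{uv}^2,\\ \text{s.t. }&\sum_u x_u=k,\qquad 0\le z_{uv}\le x_u\le1,\qquad \sum_u z_{uv}\le1\ \text{ for each }v.\end{aligned}\tag{2}$$
Its value is at least $\mathrm{OPT}$. To see this, take an optimal action of size $k$, let $z_{\cdot v}$ indicate its strongest source for $v$, and apply Lemma 1.

### 4.2 Rounding by a Trial Delivery

To *merge* two coordinates with sum $\sigma$, replace them by $(\min\{1,\sigma\},(\sigma-1)_+)$ or by the reverse of this pair, with probabilities that preserve both means. This is the randomized form of a pipage step (Ageev and Sviridenko, 2004). Our gain comes from the choice of which pairs to merge.

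> **Algorithm 2: Trial-delivery oracle for PMC-GD**
>
> 1. Solve (2) and discard the sources with $x_u=0$.
> 2. For each $v$, reset $z_{\cdot v}$ to maximize $\beta_v$, by filling its unit capacity in decreasing order of $p_{uv}$. Let $G_v=\{u:z_{uv}=x_u\}$. At most one source, called $s_v$, has $0<z_{uv}<x_u$.
> 3. Independently draw a trial outcome $\hat X_u$ from each source's distribution.
> 4. For each $v$, merge positive coordinates in $\{u\in G_v:\hat X_u=v\}$ until at most one remains positive. If one remains and $\hat X_{s_v}=v$, merge it with $s_v$.
> 5. Merge fractional coordinates until $x$ is integral, and return its support.

Put $\chi(\beta)=(1-\beta)e^\beta$ and $\Psi(\Lambda,\beta)=1-\chi(\beta)e^{-\Lambda}-\beta/75$.

**Lemma 2.** *The action returned by Algorithm 2 covers target $v$ with probability at least $\Psi(\Lambda_v,\beta_v)$.*

**Lemma 3.** *If $0\le\beta\le\min\{1,\Lambda\}$, then $\Psi(\Lambda,\beta)\ge\frac45\Phi(\Lambda,\beta)$.*

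**Regret Bound and Discussion.** The three lemmas are proved in Appendix C. Summing over the targets and applying Theorem 1 gives our result for PMC-GD.

**Theorem 2.** *Algorithm 2 is a polynomial-time $4/5$-oracle for PMC-GD. With this oracle, Algorithm 1 has $4/5$-approximate regret $O(\sqrt{k|U|T}\log(1+|U|T))$.*

Compared with Theorem 4 of Liu et al. (2024), the benchmark rises by more than $0.167\,T\cdot\mathrm{OPT}$. The regret against this higher benchmark is smaller by a factor of $\sqrt{|V|}$, up to logarithms.

## 5 Applications Beyond Coverage

**Application Setup.** MGD allows a delivered good to be redundant for reasons other than duplication. With a transversal matroid, goods of random types are assigned optimally to compatible recipients. With a linear matroid, sources send random coded packets and the reward is the dimension received. With deterministic sources, MGD is weighted matroid intersection.

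**The Oracle.** In a general matroid, redundancy need not involve pairs, so collisions are not directly visible. We expose them by contracting a small random set $C$ and comparing outcomes with a reference independent set $I$.

For $v\in V$ and $i\in I$, write $v\sim_\tau i$ if
$$w_v,w_i>\tau\qquad\text{and}\qquad v\in\mathrm{cl}(C_\tau+i)\setminus\mathrm{cl}(C_\tau).$$
Thus $v$ and $i$ are parallel after $C_\tau$ is contracted. Let $S_v$ be the set of levels at which $v\sim_\tau i$ for some $i\in I$, and let $|S_v|$ be its length. The relation changes only at the finitely many weights. If $S_v\ne\emptyset$, choose a *label* $c(v)\in I$ with $v\sim_\tau c(v)$ for $\tau$ just below $\sup S_v$.

We use the constants
$$\theta_1=10^{-3},\quad \theta_0=0.999\,\theta_1,\quad t_0=-\ln(1-\theta_0),\quad \delta=10^{-13},\quad \eta=\delta/2,\quad \varepsilon=\delta^2/10.$$
Let $I(\theta)$ keep each element of $I$ independently with probability $\theta$. A random point $x\in P$ is a *near-maximizer* of a concave function $h$ if
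$$\mathbb E\max_{x'\in P}\nabla h(x)^\top(x'-x)\le\varepsilon\,\mathrm{OPT}/100.$$

> **Algorithm 3: Oracle for MGD**
>
> 1. Find a near-maximizer of $g(\lambda(\cdot))$. Round it to an action $\pi_1$ by randomized pipage rounding.
> 2. Maximize $w^\top y$ subject to $x\in P$, $y\le\lambda(x)$, and $y$ lying in the independent set polytope of $\mathcal M$. Write $y=\mathbb E\mathbf 1_I$ for a random independent set $I$.
> 3. Find a near-maximizer $\bar x$ of $h(\cdot)=\mathbb E_I\,g(t_0\mathbf 1_I+\eta\lambda(\cdot))$.
> 4. Independently draw $I$, $Z=R_{\eta\lambda(\bar x)}$, and $\theta$ uniform on $[\theta_0,\theta_1]$. Set $C=Z\cup I(\theta)$ and compute the labels.
> 5. Give the pair $(u,i)\in U\times I$ weight $b_{ui}=\sum_{v:c(v)=i}p_{uv}|S_v|$. Find a maximum-weight matching whose matched sources form an action $\pi_2\in\Pi$.
> 6. Return $\pi_2$ with probability $\varepsilon$, and $\pi_1$ otherwise.

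**Regret Bound and Discussion.** Appendix D proves the following.

**Theorem 3.** *Algorithm 3 is a polynomial-time $(1-1/e+\varepsilon/20)$-oracle for MGD. If $\mathcal M$ is free and $\Pi$ is any matroid, there is a polynomial-time $(2/3-\xi)$-oracle for every fixed $\xi>0$. At each of these ratios, Algorithm 1 has approximate regret $\tilde O(\sqrt{k|U|T})$.*

The gain $\varepsilon/20=5\cdot10^{-29}$ is far too small to matter in practice, and we have not optimized it. What it shows is that no choice of the two matroids makes $1-1/e$ the threshold. The next result, proved in Appendix E, gives the limits of this phenomenon.

**Theorem 4.**

*(a) The worst-case ratio of greedy on PMC-GD is $1-1/e$.*

*(b) For some $\xi_0>0$, approximating PMC-GD within $1-\xi_0$ is NP-hard.*

*(c) For every $\xi>0$, approximating MGD within $1-1/e+\xi$ becomes NP-hard, even under a cardinality constraint, after any one of these changes: a source may reach several targets at once; the sources may be correlated; or $f$ may be a sum of matroid rank functions.*

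## 6 Conclusion and Future Directions

One-hot outcomes make coverage easier to optimize as well as easier to learn. For PMC-GD they raise the efficient benchmark from $1-1/e$ to at least $4/5$, and some gain survives for all weighted matroid rank rewards. We have not determined the best ratio for either problem. It would be interesting to obtain a substantial constant for general matroids, and to decide whether Theorem 3 extends to all gross substitutes valuations.

# Appendix

## A Extended Related Works

**Coverage Bandits.** The closest work is Liu et al. (2024). At ratio $1-1/e$, regret bounds free of $|V|$ also follow from adversarial algorithms. Ranked bandits give $\tilde O(k\sqrt{|U|T})$ (Radlinski et al., 2008), and Pasteris et al. (2024) handle coverage with only reward feedback. Zhuo and Nagarajan (2026) and Harada et al. (2026) give general semi-bandit learners for independent variables. These rely on a supplied offline algorithm or on exact dynamic programming, so they do not improve the ratio attainable in polynomial time.

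**Stochastic Submodular Maximization.** The ratio $1-1/e$ for MGD follows from Calinescu et al. (2011) and Asadpour and Nazerzadeh (2016). To our knowledge it was the best known ratio, both for MGD and for unrestricted PMC-GD. Approximation schemes are known for the expected maximum and for sums of top values, which correspond to uniform $\mathcal M$ (Chen et al., 2016; Liu, 2026).

Barman et al. (2021) obtain $(1-e^{-p})/p$ for coverage when all nonzero probabilities equal one number $p$. For PMC-GD with a common probability this already gives $0.786$, since for $p>1/2$ each source has a single useful target and greedy is exact. Their bound does not cover mixtures of predictable and diffuse sources, such as the instance in Theorem 4(a). Feige and Vondrák (2006) beat $1-1/e$ by small constants for allocation problems, by different methods.

**Techniques.** Fictitious observations of an ideal outcome appear in Szita and Lőrincz (2008), and the first inequality in (3) is the implicit exploration inequality of Neu (2015). Sorting fractional mass into a unit slot follows Shmoys and Tardos (1993). Bansal et al. (2016) use negative correlation within groups to beat independent rounding. The concavity of $g$ is due to Dughmi et al. (2011). Inequality (10) is the spectral method for intersecting families, as in Friedgut (2008).

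## B Analysis for the Learning Algorithm in Section 3

**Proof of Theorem 1.** By independence, we may draw in advance an i.i.d. sequence $Y_{u,1},Y_{u,2},\dots$ for each source, and reveal $Y_{u,s}$ on its $s$-th play.

**Step 1: Fix an action and its counters.** Fix $\pi$ and $n\in\{0,\dots,T-1\}^\pi$. Let $\tilde p^n$ be the optimistic model built from the first $n_u$ samples of each $u\in\pi$. Put $D(\pi,n)=r(\pi;\tilde p^n)-r(\pi;p)$ and $b_u=\gamma/(n_u+\gamma)$.

Replace the true distributions by the optimistic ones one source at a time. This writes $D=\sum_{u\in\pi}D_u$. Condition on the samples of the sources replaced before $u$. Let $1-z(v)$ be the expected marginal value of outcome $v$, given outcomes of the other sources drawn from their current distributions.

Then $z\in[0,1]$, $z(\star_u)=0$, and $z$ does not depend on the samples of $u$. With $\bar z=\sum_vp_{uv}z(v)$,
$$\gamma D_u=\gamma\bar z-b_u\sum_{s\le n_u}z(Y_{u,s}).$$
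Convexity gives $\mathbb E e^{az(Y_{u,s})}\le\exp(\bar z(e^a-1))$ for every real $a$. Since $n_ub_u=\gamma(1-b_u)$, we also have
$$n_u(e^{b_u}-1)\le\gamma,\qquad n_u(1-e^{-b_u})\ge\gamma(1-b_u)(1-b_u/2)\ge\gamma(1-3b_u/2).$$
Therefore, conditionally,
$$\mathbb E e^{-\gamma D_u}\le1,\qquad \mathbb E e^{\gamma(D_u-3b_u/2)}\le1.\tag{3}$$
By iterated expectation, the same bounds hold for $D$ and $D-\frac32\sum_ub_u$.

**Step 2: Take the maximum.** There are at most $(1+mT)^k$ pairs $(\pi,n)$. With $L=\ln(1+mT)$, Jensen's inequality gives
$$\mathbb E\max_{\pi,n}(-D)\le\frac{kL}\gamma,\qquad \mathbb E\max_{\pi,n}\Big(D-\frac32\sum_{u\in\pi}b_u\Big)\le\frac{kL}\gamma.$$

**Step 3: Sum over the rounds.** The oracle guarantees $\mathbb E r(\pi_t;\tilde p_t)\ge\alpha\,\mathbb E r(\pi^*;\tilde p_t)$. Apply the first bound of Step 2 to $\pi^*$ and the second to $\pi_t$:
$$\mathrm{Reg}_\alpha(T)\le\frac{2kLT}\gamma+\frac{3m}2\sum_{n=0}^{T-1}\frac\gamma{n+\gamma}\le\frac{2kLT}\gamma+\frac{3m\gamma}2(1+L).$$
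If $kT\ge m$, then $\gamma\le2\sqrt{kT/m}$, and this is at most $(5L+3)\sqrt{kmT}\le10L\sqrt{kmT}$. Otherwise the regret is at most $kT\le\sqrt{kmT}$. ∎

## C Analysis for PMC-GD in Section 4

The series $1-\chi(a)=\sum_{n\ge2}(n-1)a^n/n!$ has nonnegative coefficients that sum to one. Hence, on $[0,1]$,
$$a^2/2\le1-\chi(a)\le a^2/2+a^3/3+a^4/6.\tag{4}$$

### C.1 Proof of Lemma 1

The bounds $1$ and $\Lambda$ are immediate.

**The lines $\omega_1$ and $\omega_2$.** Fix $q$. The expression $1-\prod_i(1-a_i)-\omega_\ell(\sum_ia_i)$ is affine in each $a_i\in[0,q]$. It therefore suffices to bound it by $q^2/3$ when $j$ entries equal $q$ and the rest vanish. The case $j=0$ is trivial. For $j\ge1$ and $\Lambda=jq$, we must show
$$\phi_j(\Lambda):=1-(1-\Lambda/j)^j-\frac{\Lambda^2}{3j^2}\le\omega_\ell(\Lambda).$$
Bonferroni's inequality $1-(1-q)^j\le jq-\binom j2q^2+\binom j3q^3$ gives
$$\phi_j(\Lambda)\le\Lambda-\frac{\Lambda^2}3+\frac{(j-1)(j-2)q^2(\Lambda-1)}6.$$
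For $\Lambda\le1$ the last term is nonpositive. The lines $\omega_1,\omega_2$ are the tangents to $\Lambda-\Lambda^2/3$ at $0.6$ and $0.9$, so the claim holds on this range.

If $\Lambda>1$, then $j\ge2$. The function $\phi_j$ is concave on $[0,j]$, and
$$\phi_j'(1)=(1-1/j)^{j-1}-2/(3j^2)<0.4.$$
Indeed, for $j=2,\dots,6$ the values are below $0.334,\ 0.371,\ 0.381,\ 0.383,\ 0.384$. For $j\ge7$ the first term is at most $(6/7)^6<0.397$. Both lines have slope at least $0.4$, so the claim extends beyond $\Lambda=1$.

**The line $\omega_3$.** By (4) and $\Lambda e^{-\Lambda}\le1/e$,
$$e^{-\Lambda}-\prod_i(1-a_i)=e^{-\Lambda}\Big(1-\prod_i\chi(a_i)\Big)\le\frac1e\Big(\frac q2+\frac{q^2}3+\frac{q^3}6\Big).$$
The right side minus $q^2/3$ is concave on $[0,1]$. At $q=0.6$ it is below $0.0478$ and its derivative has absolute value below $0.003$. It is therefore below $0.05$ throughout. Finally,
$$1-e^{-\Lambda}-0.22\Lambda\le0.78+0.22\ln0.22<0.447.$$
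Adding the two bounds proves the claim. ∎

### C.2 Proof of Lemma 2

Fix $v$, write $p_u=p_{uv}$, and let $Q(x)=\prod_u(1-x_up_u)$. For integral $x$, this is the probability that $v$ is uncovered. Merging $u$ and $u'$ changes the expected product of their two factors to
$$1-x_up_u-x_{u'}p_{u'}+(x_u+x_{u'}-1)_+\,p_up_{u'}.\tag{5}$$
Since $(x_u+x_{u'}-1)_+\le x_ux_{u'}$, no merge increases $\mathbb EQ$.

In line 4, different targets use disjoint sets of sources, so we may assume that $v$ is processed first. It suffices to bound $\mathbb EQ$ immediately afterwards. Below, $x_u$ denotes the value before any merging.

**Step 1: Condition on the group.** Let
$$H=\{u\in G_v:\hat X_u=v\},\qquad \sigma=\sum_{u\in H}x_u,\qquad a_H=\sum_{u\in H}x_up_u.$$
Abbreviate $(x_{s_v},z_{s_vv},p_{s_v})$ by $(x,z,p)$, and take all three to be zero if $s_v$ does not exist. Then $\sigma\le1-z$ and $z<1$.

After the merges within $H$, source $u\in H$ holds all the mass $\sigma$ with probability $x_u/\sigma$. If $\hat X_{s_v}\ne v$, the factors of $H$ and $s_v$ have expected product $(1-a_H)(1-xp)$. If $\hat X_{s_v}=v$, we use (5) and $(\sigma+x-1)_+\le\sigma(x-z)/(1-z)$ to bound this expected product by
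$$1-a_H-xp+a_Hp\,\frac{x-z}{1-z}.$$
The second case has probability $p$. The average is thus at most $\Gamma(a_H)$, where
$$\Gamma(a)=1-xp-a\Big(1-xp+\frac{p^2z(1-x)}{1-z}\Big).$$

**Step 2: Average over the group.** The rest of $G_v$ contributes $W_H=\prod_{u\in G_v\setminus H}(1-x_up_u)$. Put $\Lambda'=\sum_{u\in G_v}x_up_u$ and $\beta'=\sum_{u\in G_v}x_up_u^2\le1-z$. Each $u\in G_v$ joins $H$ independently with probability $p_u$, so
$$W:=\mathbb EW_H=\prod_{u\in G_v}\big(1-x_up_u(1-p_u)\big)\le e^{\beta'-\Lambda'},$$
$$\mathbb E[a_HW_H]=\sum_{u\in G_v}x_up_u^2\prod_{u'\in G_v-u}\big(1-x_{u'}p_{u'}(1-p_{u'})\big)\ge\beta'W.$$
Since $\Gamma$ is affine and nonincreasing, $\mathbb E[\Gamma(a_H)W_H]\le W\Gamma(\beta')$.

**Step 3: Bound $\Gamma$.** We claim that for $0\le a\le1-z$,
$$\Gamma(a)\le(1-a-zp^2)\,e^{zp^2-xp}+a/75.\tag{6}$$
Both sides are affine in $a$, so we check the endpoints. At $a=0$,
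$$1-xp\le(1-zp^2)(1-xp+zp^2)\le(1-zp^2)e^{zp^2-xp}.$$
At $a=1-z$, the left side of (6) minus the first term on its right equals
$$z(1-p)\big[1+p-xp-(1+p)e^{zp^2-xp}\big].$$
By $e^y\ge1+y$, the bracket is at most $p-\ln(1+p)-zp^2\le p^2(1/2-z)$. Now $p^2(1-p)\le4/27$, and $z(1/2-z)\le0.09(1-z)$ because $z^2-0.59z+0.09$ has no real root. The expression is thus at most $(1-z)/75$, which proves (6).

**Step 4: Combine the factors.** Each remaining source contributes a factor of at most $e^{-x_up_u}\le1$. Since $\beta_v=\beta'+zp^2\le1$ and $W\le1$,
$$\mathbb EQ\le(1-\beta_v)e^{\beta_v-\Lambda_v}+\beta_v/75=1-\Psi(\Lambda_v,\beta_v).\qquad∎$$

### C.3 Proof of Lemma 3

Since $4/15+1/75=0.28$, we have $\Psi(\Lambda,\beta)-4\beta/15\ge M(\Lambda)$, where
$$M(\Lambda)=\min_{b\in[0,1]}\big(1-\chi(b)e^{-\Lambda}-0.28b\big).$$
This is a minimum of concave functions of $\Lambda$, so it is concave. The expression being minimized is convex in $b$, and is stationary at $b$ when $\Lambda=\Lambda(b):=b+\ln(b/0.28)$. Hence
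$$M(\Lambda(b))=1.28-0.28(b+1/b).$$
In the following table the values of $M$ are exact and the other computed entries are rounded up.

| $b$ | $\Lambda(b)$ | $M$ | $\frac45\omega_1$ | $\frac45\omega_2$ | $\frac45\omega_3$ |
|---|---|---|---|---|---|
| 0.32 | 0.4536 | 0.3154 | 0.3138 | | |
| 0.40 | 0.7567 | 0.4680 | 0.4593 | 0.4582 | |
| 0.56 | 1.2532 | 0.6232 | | 0.6171 | 0.6182 |
| 0.70 | 1.6163 | 0.6840 | | | 0.6821 |

By concavity, $M\ge\frac45\omega_\ell$ between rows $\ell$ and $\ell+1$. This proves the lemma for $\Lambda(0.32)\le\Lambda\le\Lambda(0.7)$.

For the two outer ranges, (4) and completing the square in $\beta$ give
$$\Psi(\Lambda,\beta)\ge1-e^{-\Lambda}-e^\Lambda/11250.$$
At $\Lambda(0.7)$ this exceeds $0.8009$. Since $\Psi$ is nondecreasing in $\Lambda$, we have $\Psi\ge4/5$ from that point on.

At $\Lambda(0.32)$ the same bound exceeds $0.3644>\frac45\Lambda(0.32)$. Also $\Psi(\beta,\beta)=74\beta/75\ge\frac45\beta$. By concavity in $\Lambda$, we get $\Psi\ge\frac45\Lambda$ for $\beta\le\Lambda\le\Lambda(0.32)$. ∎

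## D Analysis for MGD in Section 5

Assume $\mathrm{OPT}>0$. Write $\lambda^*=\lambda(\mathbf 1_{\pi^*})$ and $A=\max_{x\in P}g(\lambda(x))$.

### D.1 Properties of the Poisson Extension

**Lemma 4.**

*(a) The function $g$ is nondecreasing and concave.*

*(b) Randomized pipage rounding of $x\in P$ gives an action with expected reward at least $g(\lambda(x))$.*

*(c) For $\nu\ge0$ and $s\ge0$, we have $\mathrm{OPT}-g(\nu+s\lambda^*)\le e^{-s}(\mathrm{OPT}-g(\nu))$. In particular, $A\ge(1-1/e)\mathrm{OPT}$.*

*(d) Algorithm 3 runs in polynomial time.*

*Proof.* (a) Differentiation gives $\partial_vg(\lambda)=\mathbb Ef(v\mid R_\lambda)\ge0$ and
$$\partial_{v'}\partial_vg(\lambda)=\mathbb E\big[f(v\mid R_\lambda+v')-f(v\mid R_\lambda)\big].$$
By (1), minus the Hessian is an average of matrices $\sum_K\mathbf 1_K\mathbf 1_K^\top$. Here $K$ ranges over the parallel classes of non-loops in $V_\tau$ after contracting $(R_\lambda)_\tau$. These matrices are positive semidefinite.

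(b) The function $r(\cdot;p)$ is monotone submodular. For such a function, pipage rounding is at least as good in expectation as selecting each $u$ independently with probability $x_u$ (Calinescu et al., 2011).

Now replace each source in turn by a Poisson$(x_u)$ number of independent copies. Given the other outcomes $Y$, the original source adds $x_u\mathbb Ef(X_u\mid Y)$ in expectation. By submodularity, the copies add no more. After all replacements, the set of outcomes is distributed as $R_{\lambda(x)}$.

(c) Submodularity and monotonicity give
$$\nabla g(\nu)^\top\lambda^*=\sum_{u\in\pi^*}\mathbb Ef(X_u\mid R_\nu)\ge\mathrm{OPT}-g(\nu).$$
Integrate this inequality in the direction $\lambda^*$.

(d) Line 2 is linear optimization over polytopes with efficient separation, followed by a convex decomposition. Line 5 is weighted matroid intersection on $U\times I$. Both take polynomial time (Schrijver, 2003).

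In lines 1 and 3, each first partial derivative is the mean of an efficiently sampled variable in $[0,\mathrm{OPT}]$, because $r(\{u\};p)\le\mathrm{OPT}$. Each second partial derivative lies in $[-\mathrm{OPT},0]$. Run the Frank–Wolfe method for $n^2$ steps of size $1/n$, with $n^2$ samples per gradient.

In expectation, a step gains at least $1/n$ times the gap $\max_{x'}\nabla h(x)^\top(x'-x)$, less $O(m^2\mathrm{OPT}/n^2)$. The total gain is at most $m\,\mathrm{OPT}$. A uniformly random iterate thus has expected gap $O(m^2\mathrm{OPT}/n)$, so $n=O(m^2/\varepsilon)$ suffices. ∎

### D.2 The Dichotomy

**Lemma 5.** *If $A\le(1-1/e+\varepsilon)\mathrm{OPT}$, then $\mathbb Er(\pi_2;p)\ge0.7\,\mathrm{OPT}$.*

*Proof.* For $x\in P$ and $s\in[0,1]$ we have $g(s\lambda(x)+(1-s)\lambda^*)\le A$. Lemma 4(c) and the hypothesis then give
$$g(s\lambda(x))\le(1-e^{-s}+e\varepsilon)\,\mathrm{OPT}.\tag{7}$$
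Draw $X_{\pi^*}$ independently of the algorithm, and let $J$ be a maximum-weight independent subset of it. Thus $\mathbb E\sum_{v\in J}w_v=\mathrm{OPT}$.

**Step 1: The reference set has nearly the same weight as $J$.** The vector $\mathbb E\mathbf 1_J\le\lambda^*$ is feasible in line 2, so $w^\top y\ge\mathrm{OPT}$. By Lemma 4(a),
$$A\ge g(y)\ge\mathbb Eg(\mathbf 1_I)=(1-1/e)\,w^\top y.$$
Hence $w^\top y\le(1+2\varepsilon)\mathrm{OPT}$.

**Step 2: The set $Z$ is small and controls the marginal values.** We have $h(0)=\theta_0w^\top y\ge\theta_0\mathrm{OPT}$. With $x$ as in line 2, concavity and (7) give
$$h(\bar x)\le g\big(t_0\lambda(x)+\eta\lambda(\bar x)\big)\le\big(\theta_0+(1-\theta_0)\eta+e\varepsilon\big)\mathrm{OPT}.$$
Concavity also gives $\nabla h(\bar x)^\top\bar x\le h(\bar x)-h(0)$. Since $\bar x$ is a near-maximizer,
$$\eta\sum_{u\in\pi^*}\mathbb Ef(X_u\mid Z\cup I(\theta_0))=\mathbb E\,\nabla h(\bar x)^\top\mathbf 1_{\pi^*}\le\big((1-\theta_0)\eta+3\varepsilon\big)\mathrm{OPT}.$$
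Divide by $\eta$, and apply (7) once more with $s=\eta$. This yields
$$\sum_{u\in\pi^*}\mathbb Ef(X_u\mid Z\cup I(\theta_0))\le(1-\theta_0+\delta)\mathrm{OPT},\qquad \mathbb Ef(Z)\le\delta\,\mathrm{OPT}.\tag{8}$$
With Step 1, we also obtain $\mathbb Ef(C)\le(\theta_1+2\delta)\mathrm{OPT}\le0.0011\,\mathrm{OPT}$.

**Step 3: Almost every element of $J$ becomes parallel to an element of $I$.** Fix $I,Z,J$, a level $\tau$, and $v\in J_\tau$. Define a monotone Boolean function of $B\subseteq I$ by
$$\phi(B)=\mathbb I\{v\in\mathrm{cl}((Z\cup B)_\tau)\},\qquad \mu(\theta)=\mathbb E\phi(I(\theta)).$$
Its influences are $d_i=\mathbb E[\phi(I(\theta)+i)-\phi(I(\theta)-i)]\ge0$.

Next, independently place each $i\in I$ in $B$ with probability $\theta$, in $B'$ with probability $\theta$, and in neither otherwise. So $B$ and $B'$ are disjoint. Let $\kappa=\mathbb E[\phi(B)\phi(B')]$.

We average these quantities with the probability measure
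$$\mathrm{Avg}[\,\cdot\,]=\frac1{\mathrm{OPT}}\,\mathbb E_{I,Z,J,\theta}\int_0^1\sum_{v\in J_\tau}(\,\cdot\,)\,d\tau.$$
We claim that
$$\mathrm{Avg}[\mu(\theta_0)]\ge\theta_0-\delta,\qquad \mathrm{Avg}[\mu(\theta_1)]\le\theta_1+2\delta,\qquad \mathrm{Avg}[\kappa]\le2\delta.\tag{9}$$
The first bound follows from (1), (8) and $J\subseteq X_{\pi^*}$.

For the other two, let $F=\mathrm{cl}((Z\cup B)_\tau)$ and $F'=\mathrm{cl}((Z\cup B')_\tau)$. Both $J$ and $B\cup B'$ are independent, so
$$|J_\tau\cap F|\le\rho(F)\le\rho(Z_\tau)+|B_\tau|,$$
$$|J_\tau\cap F\cap F'|\le\rho(F)+\rho(F')-\rho(F\cup F')\le2\rho(Z_\tau).$$
Integrating over $\tau$ and using Step 1 and (8) proves (9).

Expand $\phi$ in the orthonormal basis formed by products of the functions $(\mathbb I\{i\in B\}-\theta)/\sqrt{\theta(1-\theta)}$. Its coefficients satisfy
$$\hat\phi(\emptyset)=\mu,\qquad \hat\phi(\{i\})=\sqrt{\theta(1-\theta)}\,d_i,\qquad \sum_{K\subseteq I}\hat\phi(K)^2=\mu.$$
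The values of the $i$-th function at $B$ and $B'$ have correlation $-\vartheta$, where $\vartheta=\theta/(1-\theta)$. Therefore
$$\kappa=\sum_{K\subseteq I}(-\vartheta)^{|K|}\hat\phi(K)^2\ge\mu^2-\theta^2\|d\|_2^2-\vartheta^3\mu.\tag{10}$$
It follows that $\mu\le\theta\|d\|_2+\sqrt\kappa+\sqrt{\vartheta^3\mu}$. By (9), monotonicity of $\mu$, and Jensen's inequality,
$$\mathrm{Avg}\|d\|_2\ge\frac1{\theta_1}\left(\theta_0-\delta-\sqrt{2\delta}-\sqrt{\frac{\theta_1^3(\theta_1+2\delta)}{(1-\theta_1)^3}}\right)\ge0.9975.$$
On the other hand, $\|d\|_1=\mu'(\theta)$ and $\theta$ is uniform. So (9) gives
$$\mathrm{Avg}\|d\|_1=\frac{\mathrm{Avg}[\mu(\theta_1)-\mu(\theta_0)]}{\theta_1-\theta_0}\le1+3\cdot10^{-7}.$$
Since $\|d\|_2^2\le\|d\|_1\|d\|_\infty$, the Cauchy–Schwarz inequality yields $\mathrm{Avg}\|d\|_\infty\ge0.995$.

Take $i$ of largest influence. With probability $(1-\theta)d_i$, the set $I(\theta)$ omits $i$ and adding $i$ changes $\phi$ from $0$ to $1$. On this event $v\sim_\tau i$. Hence
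$$\mathbb E\sum_{v\in J}|S_v|\ge0.994\,\mathrm{OPT}.\tag{11}$$

**Step 4: Replace the matroid by the labels.** Fix $I$ and $C$. If $v\sim_\tau i$, the exchange property gives $\mathrm{cl}(C_\tau+v)=\mathrm{cl}(C_\tau+i)$. This equality persists at every level $\tau'\le\tau$, because $C_{\tau'}\supseteq C_\tau$. At such a level, the three statements $v\sim_{\tau'}i$, $v\notin\mathrm{cl}(C_{\tau'})$ and $i\notin\mathrm{cl}(C_{\tau'})$ are equivalent.

Consequently $v\sim_\tau c(v)$ throughout $S_v$, and
$$S_v=\{\tau<\sup S_v: c(v)\notin\mathrm{cl}(C_\tau)\}.$$
In particular, the sets $S_v$ with a common label are nested.

Define
$$n_\tau(Y)=|\{c(v):v\in Y,\ \tau\in S_v\}|,\qquad \tilde f(Y)=\int_0^1n_\tau(Y)\,d\tau.$$
The labels counted by $n_\tau(Y)$ are independent and lie in $\mathrm{cl}(C_\tau\cup Y_\tau)$. Conversely, the independent set $\{v\in J:\tau\in S_v\}$ is spanned by its labels together with $C_\tau$. Integrating the two resulting rank inequalities gives
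$$\tilde f(Y)\le f(Y)+f(C),\qquad \tilde f(X_{\pi^*})\ge\tilde f(J)\ge\sum_{v\in J}|S_v|-f(C).\tag{12}$$
Let $W$ be the weight of the matching in line 5. Its sources are matched to distinct labels, so $\mathbb E\tilde f(X_{\pi_2})\ge W$. By (12),
$$r(\pi_2;p)\ge W-f(C).\tag{13}$$

**Step 5: The matching has large weight.** Keep $I$ and $C$ fixed. Say that $u\in\pi^*$ *wins* label $i$ if $c(X_u)=i$ and $S_{X_u}$ is largest by inclusion among the outcomes of $\pi^*$ with that label. Break ties in a fixed order. The winners form a feasible matching. So if $y_{ui}$ is the probability that $u$ wins $i$, then $W\ge\sum_{u,i}y_{ui}b_{ui}$.

Fix $(i,\tau)$. For $u\in\pi^*$, let $E_u$ be the event that $c(X_u)=i$ and $\tau\in S_{X_u}$, and let $a_u=\Pr[E_u]$. These events are independent. Let $N$ count those that occur, and put $\Lambda=\mathbb EN$ and $q=\Pr[N\ge1]$.

Since $0\le e^{-a}-(1-a)\le a^2/2$,
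$$q-(1-e^{-\Lambda})=\prod_ue^{-a_u}-\prod_u(1-a_u)\le\frac12\sum_ua_u^2.$$
If only $E_u$ occurs, then $u$ wins $i$, by nestedness. Thus $a_u\le y_{ui}+\Pr[E_u,\ N\ge2]$, and
$$\sum_ua_u^2\le\sum_ua_uy_{ui}+\mathbb E[N\,\mathbb I\{N\ge2\}]\le\sum_ua_uy_{ui}+2(\Lambda-q).$$
Together these inequalities give
$$\sum_ua_uy_{ui}\ge4q-2\Lambda-2(1-e^{-\Lambda}).$$
Integrate over $\tau$, using $\int_0^1 a_u\,d\tau=b_{ui}$, and sum over $i$:
$$W\ge4\,\mathbb E\tilde f(X_{\pi^*})-2\sum_{u\in\pi^*}\mathbb E|S_{X_u}|-2\,\mathbb E\tilde f(R_{\lambda^*}).\tag{14}$$

**Step 6: Combine the bounds.** Now average over $I$ and $C$ as well. The three terms in (14) are bounded as follows.

- By (11) and (12), $\mathbb E\tilde f(X_{\pi^*})\ge0.994\,\mathrm{OPT}-\mathbb Ef(C)$.
- By (1), $|S_v|\le f(v\mid C)$. Since $\theta\ge\theta_0$, submodularity and (8) give $\sum_{u\in\pi^*}\mathbb E|S_{X_u}|\le\mathrm{OPT}$.
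- By (12), $\mathbb E\tilde f(R_{\lambda^*})\le A+\mathbb Ef(C)$.

With (13), we conclude that
$$\mathbb Er(\pi_2;p)\ge1.976\,\mathrm{OPT}-2A-7\,\mathbb Ef(C)\ge(1.976-1.2644-0.0077)\,\mathrm{OPT}>0.7\,\mathrm{OPT}.\qquad∎$$

### D.3 Proof of Theorem 3

**General matroids.** Put $\alpha_0=1-1/e$. By Lemma 4(a) and (b), $\mathbb Er(\pi_1;p)\ge A-\varepsilon\,\mathrm{OPT}/100$. If $A>(\alpha_0+\varepsilon)\mathrm{OPT}$, the ratio of Algorithm 3 is at least
$$(1-\varepsilon)(\alpha_0+0.99\varepsilon)\ge\alpha_0+\varepsilon/20.$$
Otherwise, Lemma 4(c) and Lemma 5 show that it is at least
$$(1-\varepsilon)(\alpha_0-0.01\varepsilon)+0.7\varepsilon\ge\alpha_0+\varepsilon/20.$$

**Free matroids.** Give the pair $(u,v)\in U\times V$ weight $w_vp_{uv}$. Let $W$ be the maximum weight of a matching whose sources form an action. Matroid intersection finds this action, and its reward is at least $W$.

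The numbers $y_{uv}=p_{uv}/\max\{1,\lambda^*_v\}$, for $u\in\pi^*$, form a fractional bipartite matching. Hence $W\ge\sum_{u,v}w_vp_{uv}y_{uv}$. Telescoping the difference of products, and using $e^{-(\lambda_v^*-p_{uv})}\le1/\max\{1,\lambda_v^*\}$, gives
$$e^{-\lambda_v^*}-\prod_{u\in\pi^*}(1-p_{uv})\le\frac12\sum_{u\in\pi^*}p_{uv}^2e^{-(\lambda_v^*-p_{uv})}\le\frac12\sum_{u\in\pi^*}p_{uv}y_{uv}.$$
Summing with weights $w_v$ gives $\mathrm{OPT}\le A+W/2$. Compute $\pi_1$ with accuracy $\xi$ in place of $\varepsilon/100$. Returning $\pi_1$ with probability $2/3$, and the matching action otherwise, gives ratio at least $2/3-\xi$.

Both classes of instances are closed under adding the fictitious targets of Algorithm 1, so the proof of Theorem 1 gives the regret bounds. ∎

## E Proof of Theorem 4

**(a)** Greedy achieves $1-1/e$ because the reward is monotone submodular. For the converse, take $k$ unit-weight targets and $2k$ sources. Let $k$ of the sources be uniform over the targets. Let each of the others reach its own distinct target with probability $1-\xi$ and fail otherwise.

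After $j$ uniform sources have been selected, another uniform source has marginal value $(1-1/k)^j$. A dedicated source has $1-\xi$ times this value. So greedy selects only uniform sources and earns $k(1-(1-1/k)^k)$, while the dedicated sources earn $k(1-\xi)$. Let $k\to\infty$ and $\xi\to0$.

**(b)** Petrank (1994) proved the following for some $\xi_1>0$. Given an instance of three-dimensional matching with parts of size $k$, it is NP-hard to distinguish the existence of a perfect matching from the case where every matching has at most $(1-\xi_1)k$ triples.

Make each triple a source that is uniform over its three elements. A perfect matching has reward $k$. In the other case, take any action and a maximal matching inside it. Every remaining triple meets this matching, so its marginal value is at most $8/9$. The reward is therefore at most $(1-\xi_1/9)k$.

**(c)** Maximum coverage with sets $(F_u)_{u\in U}$ is NP-hard to approximate within $1-1/e+\xi$ (Feige, 1998). Each change encodes it exactly.

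- With several targets per source, let $u$ reach all of $F_u$.
- With correlated sources, draw one common uniform element $a$ of the universe. Let $u$ reach a single shared unit-weight target if $a\in F_u$, and fail otherwise. The expected reward is the fraction of the universe that is covered.
- With sums of rank functions, let $X_u=u$. Coverage is the sum over elements $a$ of $\min\{1,|\{u\in\pi:a\in F_u\}|\}$, and each summand is a matroid rank function. ∎
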